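# Kantorovich or NP-hard: a dichotomy for rank aggregation under piecewise polynomial distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon and Jakubowicz convexified rank aggregation by viewing rankings as doubly stochastic matrices and comparing them by mass transportation. We show that, in a large class of distances, this is the only route to tractable medians. Fix $k\ge 2$, and compare two rankings of $n$ items by summing, over all $k$-tuples of items, a function of their ranks that is a polynomial once the relative order of these ranks is given. Then either the resulting dissimilarity is a linear assignment cost for all $n\ge 2k$, or its median problem is NP-hard and every exact linear program for it, with a feasible set independent of the votes, has $2^{n^{\Omega(1)}}$ inequalities. The metrics of the first kind are Kantorovich distances that move mass only between ranks of the same item. For piecewise continuous functions of the normalized ranks, the same alternative holds up to an error $o(n^k)$ in the assignment cost. For arbitrary functions satisfying an invertibility condition, we determine the size of the smallest such linear program up to logarithmic factors in the exponent.

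## 1 Introduction

Since Kemeny [Kem59], a standard way to summarize a collection of rankings has been to choose a distance and look for a median. This choice decides whether the median can be computed. For the Spearman footrule, it is found by solving an assignment problem [DKNS01]. For the Kendall $\tau$ distance the problem is NP-hard [BTT89], even with four [DKNS01] or three [Mad26] voters. It is also NP-hard for the setwise [GPS22] and squared [LPW24] versions of that distance, and for the Ulam distance [FGHK25]. Each of these results rests on a reduction built for the distance at hand.

Clémençon and Jakubowicz [CJ10] proposed a general way around the difficulty. They embedded rankings in the convex set of doubly stochastic matrices and equipped that set with Kantorovich metrics. They recovered several classical distances in this way, and suspected that not all could be recovered. Their programme raises a basic question: when a distance is not of Kantorovich type, can some other convexification, or some other algorithm, still produce its medians efficiently?

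We answer this question for every piecewise polynomial dissimilarity of fixed order. This class contains the Hamming, footrule, squared Spearman and Kendall distances, their polynomially weighted versions, and all distances that compare the orders induced on sets of a fixed size. It is closed under sums and products. Unless such a dissimilarity is a linear assignment cost, its median problem is NP-hard and has no small exact linear formulation. A single violation of a four-term identity, at a single sufficiently large $n$, is enough to conclude. Two further theorems treat piecewise continuous kernels and nondegenerate kernels with no regularity.

Two general lines of work are closest to ours. Barvinok and Vershik [BV88, Bar92] studied the complexity of linear optimization over orbits in representations of the symmetric group. A median problem is of this kind, but its orbit is fixed in advance by the distance, so it can neither be assumed generic nor be chosen by the reduction. Thapper and Živný [TŽ16] proved that a finite-valued constraint problem over a fixed finite domain is either solved by a basic linear program or NP-hard by reduction from Max-Cut. Our theorem has the same shape. Here, however, the domain grows with the instance, the assignment must be a bijection, and the input consists only of votes. The main new ingredient is a decomposition of seminorms, which extracts Max-Cut from any continuous non-additive function of two variables.

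Section 2 fixes the notation and gives a motivating example. Section 3 states the dichotomy and illustrates it. Section 4 describes the reduction, and Section 5 draws its computational consequences and treats arbitrary kernels. The remaining proofs are collected in the Appendix.

## 2 Preliminary background

### 2.1 Definitions and notation

**Rankings.** Write $[n]=\{1,\dots,n\}$. Let $[n]_j$ be the set of $j$-tuples with distinct entries in $[n]$, and $(n)_j$ its cardinality. A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$, and acts on tuples entrywise. The identity is denoted by $\iota$. The matrices $M^\sigma=(\mathbb I\{\sigma(i)=j\})_{i,j}$ are the vertices of the polytope $\mathcal K_n$ of doubly stochastic matrices.

**Dissimilarities.** Fix $k\ge2$. A dissimilarity has *order* $k$ if it can be written
$$d_n(\sigma,\tau)=\sum_{e\in[n]^k}\varphi_n(\sigma(e),\tau(e)).\tag{1}$$
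Lower orders are included, since $e$ may have repeated entries. Throughout, the *kernel* $\varphi_n$ is rational-valued and computable in time polynomial in $n$. The metric axioms are not assumed. We drop the index $n$ when it is fixed. Every such $d$ is *neutral*: $d(\sigma\pi,\tau\pi)=d(\sigma,\tau)$.

**Medians.** The *cost* of $\sigma$ for a profile $(\tau_1,\dots,\tau_N)$ is $\sum_j d(\sigma,\tau_j)$. The *median problem* for a family $(d_n)$ is to minimize this cost, given $n$ and the profile. Profiles are unweighted lists, with repetitions allowed, unless we say that they carry nonnegative rational weights.

**Kantorovich distances.** Given a cost of moving mass between the cells of an $n\times n$ matrix, the Kantorovich distance of [CJ10] with exponent $1$ is the least cost of transporting $M^\sigma$ onto $M^\tau$. We call it *itemwise* if moving from $(i,a)$ to $(i,b)$ costs $c(a,b)$, for a metric $c$ on $[n]$, and moving between different items costs $+\infty$. Only one plan then has finite cost, and the distance is
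$$\sum_{i=1}^n c(\sigma(i),\tau(i)).\tag{2}$$
For an arbitrary function $c$, we call (2) an *assignment cost*.

### 2.2 A simple example

If $\alpha,\beta$ are permutations with disjoint supports, then $M^\sigma+M^{\alpha\beta\sigma}=M^{\alpha\sigma}+M^{\beta\sigma}$. Every assignment cost therefore satisfies
$$d(\sigma,\tau)+d(\alpha\beta\sigma,\tau)=d(\alpha\sigma,\tau)+d(\beta\sigma,\tau).\tag{3}$$
Take the Kendall distance with $n=4$, $\sigma=\tau=\iota$, $\alpha=(1\,3)$ and $\beta=(2\,4)$. The left side of (3) is $0+4$ and the right side is $3+3$. By Theorem 1 below, this computation alone implies that Kendall medians are NP-hard to find.

### 2.3 Exact convexification

The cost of any profile is a linear function on the polytope
$$P_d=\operatorname{conv}\{(d(\sigma,\tau))_{\tau\in\mathfrak S_n}:\ \sigma\in\mathfrak S_n\}.$$
Let $\operatorname{xc}(d)$ be its extension complexity [Yan91]: the least number of inequalities describing a polyhedron that has $P_d$ as an affine image. It measures the size of the smallest exact linear program for the median problem whose feasible set does not depend on the profile.

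**Proposition 1.** (Assignment costs) *If $d_n$ is an assignment cost for all large $n$, then medians can be computed in polynomial time, and $\operatorname{xc}(d_n)\le n^2$ for these $n$. An assignment cost is a metric if and only if it is an itemwise Kantorovich distance.*

**Definition 1.** (Intractability) *The family $(d_n)$ is intractable if its median problem is NP-hard and $\operatorname{xc}(d_n)\ge 2^{n^{\gamma}}$ for some $\gamma>0$ and all large $n$.*

## 3 The dichotomy

### 3.1 Statements

**Definition 2.** (Piecewise polynomials) *A function of $n$ and $t\in[n]^j$ is piecewise polynomial if, for each weak ordering of $t_1,\dots,t_j$, it agrees on the tuples so ordered with a polynomial in $\mathbb Q[t_1,\dots,t_j,n]$. The family (1) is piecewise polynomial if $\varphi_n(x,y)$ is, as a function of $n$ and the $2k$ ranks $(x,y)$.*

**Theorem 1.** (Dichotomy) *For a piecewise polynomial family $(d_n)$ of order $k$, exactly one of the following holds.*

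1. *For every $n\ge2k$, $d_n$ is an assignment cost.*
2. *The family is intractable.*

Together with Proposition 1, this gives a converse to the approach of [CJ10].

**Corollary 1.** *A piecewise polynomial family of metrics of order $k$ has polynomially bounded $\operatorname{xc}(d_n)$ if and only if $d_n$ is an itemwise Kantorovich distance for all $n\ge 2k$. If $\mathrm P\ne\mathrm{NP}$, the same condition characterizes the families whose medians can be computed in polynomial time.*

At leading order, continuity can replace polynomiality. An *order cell* of $[0,1]^q$ is a set of the form $\{x: x_{\pi(1)}<\dots<x_{\pi(q)}\}$.

**Theorem 2.** (Piecewise continuous kernels) *Let $\varphi$ be uniformly continuous on each product of two order cells of $[0,1]^k$. Suppose that the kernels in (1) are uniformly bounded, and that $\varphi_n(x,y)=\varphi(x/n,y/n)+o(1)$ uniformly in $x,y\in[n]_k$. Then at least one of the following holds.*

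1. *There are assignment costs $a_n$ with $\max_{\sigma,\tau}|d_n(\sigma,\tau)-a_n(\sigma,\tau)|=o(n^k)$.*
2. *The family is intractable.*

*Remark 1.* (On the pieces) Unless $\mathrm P=\mathrm{NP}$, Theorem 1 fails if the pieces may be cut out by arbitrary linear conditions. Let $d(\sigma,\tau)$ count the pairs $\{i,j\}$ with $\sigma(i)+\sigma(j)=n+1\ne\tau(i)+\tau(j)$. This violates (3) for $\sigma=\tau=\iota$, $\alpha=(1\,2)$ and $\beta=(n-1\ \ n)$. Yet its medians are found by maximum weight matching [Edm65].

*Remark 2.* (Scope) Our hard profiles have polynomially many voters, and we make no claim about a fixed number. The theorems concern only dissimilarities of the form (1). They do not cover the Cayley and Ulam distances, $p$-th roots of assignment costs, or general transport between different items.

### 3.2 Examples

1. **Pattern distances.** Let $\delta$ be any neutral rational-valued metric on $\mathfrak S_k$. Let $d_n(\sigma,\tau)$ be the sum, over all sets of $k$ items, of the $\delta$-distance between the two induced orders. Apply the test of Section 2.2 to the first four ranks. Sets containing exactly two of the four items contribute $(4-6)A$ to the difference of the two sides of (3), where $A=\Theta(n^{k-2})$. Other sets contribute $O(n^{k-3})$. So every such family is intractable.

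2. **Powers.** If the $d_n$ are piecewise polynomial metrics and $p\ge2$ is an integer, then $(d_n^p)$ is intractable. Otherwise, for disjoint transpositions $\alpha_1,\dots,\alpha_{k+1}$ and $\xi\in\{0,1\}^{k+1}$, we would have $d(\prod_j\alpha_j^{\xi_j},\iota)=(\sum_jc_j\xi_j)^{1/p}$ with all $c_j>0$. The alternating sum over $\xi$ of the left side vanishes by (1). That of the right side does not, because the $(k+1)$-th derivative of $t^{1/p}$ has a constant nonzero sign.

3. **Weighted Kendall distances.** Charge each discordant pair a continuous positive function $w$ of its four normalized ranks, computable to accuracy $o(1)$. The weight may, for instance, favour the top of the list. Repeat Section 2.2 with four consecutive blocks of $\lfloor\varepsilon n\rfloor$ items, where $\varepsilon$ is so small that $w$ is nearly constant on them. Then (3) fails by $\Omega(n^2)$, and Theorem 2 gives intractability.

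Positivity matters in the last example. Charging a discordant pair $|\tau(i)-\tau(j)|$ gives half the squared Spearman distance [DS51], which is an assignment cost.

## 4 From medians to cuts

### 4.1 Costs realized by profiles

For $e,x,y\in[n]_j$, let $\bar d(x,y)$ be the mean of $d(\sigma,\tau)$ over all pairs with $\sigma(e)=x$ and $\tau(e)=y$. By neutrality it does not depend on $e$, and it suffices to average over one of the two rankings. Thus, for every fixed $\sigma$,
$$\bar d(\sigma(e),y)=\mathbb E[d(\sigma,\tau)\mid\tau(e)=y],\tag{4}$$
where $\tau$ is uniform. For bounded $j$, these numbers are computable in polynomial time from (1).

Let $V$ be the span of the constants and the functions $d(\cdot,\tau)$. By (4), it contains every function
$$g(\sigma)=\omega_0+\sum_{e,y}\omega(e,y)\,\bar d(\sigma(e),y).\tag{5}$$
We call $g$ *explicit* if the tuples in (5) have bounded length and the coefficients are rational, polynomially bounded and computable in polynomial time.

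For a function $F$ of at least two distinct arguments, define the mixed difference
$$\Delta F(a,b,a',b',z)=F(a,b,z)-F(a',b,z)-F(a,b',z)+F(a',b',z),$$
where $z$ collects the remaining arguments and all entries are distinct. Write $\bar d_y=\bar d(\cdot,y)$. A set of ranks $\{a,b,a',b'\}$ is *interacting* if $\Delta\bar d_y(a,b,a',b',z)\ne0$ for some $y\in[n]_k$ and some $z$. For $J\subset[n]$, a *$J$-fibre* is the set of all rankings that place prescribed items at the ranks in $J$.

**Lemma 1.** (Interactions) *If every function in $V$ is affine in $M^\sigma$ on each $J$-fibre, then $J$ meets every interacting set. The converse holds if $n-|J|\ge k+2$. In particular, if $n\ge k+2$ and there is no interacting set, then $d$ is an assignment cost.*

Votes have positive weights, whereas (5) allows both signs. The next lemma removes this obstacle. It combines cancellation of votes, as in McGarvey's theorem [McG53], with the sparsification method of Koller and Megiddo [KM94].

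**Lemma 2.** (Synthesis of profiles) *Given rational coefficients in (5), with tuples of bounded length, one can compute in polynomial time a weighted profile whose cost is a positive multiple of $g$ plus a constant. If $g$ is explicit, $|d_n|\le n^{O(1)}$ and $\eta>0$ is fixed, one can compute in polynomial time an unweighted profile all of whose medians minimize $g$ up to an additive error $\eta$.*

### 4.2 Cuts in a function of two variables

A *cut vector* is a vector $(|\xi_u-\xi_v|)_{1\le u<v\le m}$ with $\xi\in\{0,1\}^m$. Let $\mathrm{CUT}_m$ be the convex hull of the cut vectors.

**Lemma 3.** (Splitting of seminorms) *Let $\nu$ be a seminorm on the span of vectors $w_1,\dots,w_m$, with $\nu(w_1)=1/2$. Suppose that, for every $p$ in this span,*
$$\nu(p+w_u)+\nu(p-w_u)\quad\text{does not depend on }u.\tag{6}$$
*Then $(\nu(w_u-w_v))_{u<v}\in\mathrm{CUT}_m$.*

The expression in (6) is an even function of $w_u$. Maximizing such expressions one after another over a compact symmetric set leaves a symmetric set on which all of them are constant. By Lemma 3, spreading the vertices of a graph over that set is exactly Max-Cut. This idea leads to the next proposition.

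Call a function on $[0,1]^q$ *regular* if it is defined and uniformly continuous on each order cell. Let $B$ be a regular function of two variables. A *$B$-formula* in $t_1,\dots,t_s$ is a rational linear combination of the terms
$$1,\qquad B(t_i,t_j)\ \ (i\ne j),\qquad\int_0^1\theta(u)B(u,t_i)\,du,\qquad\int_0^1\theta(u)B(t_i,u)\,du,$$
where $\theta$ ranges over polynomials with rational coefficients.

**Proposition 2.** (Cut formulas) *Let $B$ be regular with $\Delta B\not\equiv0$, and let $\eta>0$. There are a $B$-formula $\Gamma(X,X',Z)$, with $X,X'\in[0,1]^2$ and $Z\in[0,1]^{s-4}$, and a function $\rho(X,X')$, such that:*

*(a) $(\rho(X_u,X_v))_{u<v}\in\mathrm{CUT}_m$ for all $m$ and all $X_1,\dots,X_m$;*

*(b) $\Gamma(X,X',Z)\le\rho(X,X')+\eta$ at every point with distinct coordinates;*

*(c) there are $X^0,X^1$ and $Z^{ij}$, for $i,j\in\{0,1\}$, such that $\Gamma\ge|i-j|-\eta$ at every point with distinct coordinates in a neighbourhood of $(X^i,X^j,Z^{ij})$.*

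### 4.3 Back to rankings

**Definition 3.** (Non-additive limit) *The family $(d_n)$ has a non-additive limit if there are $q\ge2$, functions $h_n$ on $[n]_q$ and a regular function $h$ such that:*

- *the function $\sigma\mapsto h_n(\sigma(1),\dots,\sigma(q))$ is explicit;*
- *$h_n(x)=h(x/n)+o(1)$ uniformly;*
- *$\Delta h\not\equiv0$.*

**Proposition 3.** (Embedding of cuts) *Suppose that $(d_n)$ has a non-additive limit, and let $\eta>0$. There is an integer $D$ such that, for all large $n$ and $m=\lfloor n^{1/D}\rfloor$, there is a vector $g=(g_{uv})_{1\le u<v\le m}$ of explicit functions satisfying the following coordinatewise inequalities.*

*(i) For every cut vector $\chi$, some ranking $\sigma$ has $g(\sigma)\ge\chi-\eta$.*

*(ii) For every ranking $\sigma$, some $\zeta\in\mathrm{CUT}_m$ has $g(\sigma)\le\zeta+\eta$.*

In the proof, a few items serve as the variables of the formulas. The others are held in place, up to approximate symmetries of $h_n$, and serve to evaluate the integrals. This adapts the usual device of pinning a copy of the domain in constraint satisfaction.

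## 5 Computational aspects

### 5.1 A criterion for intractability

We use two known results on Max-Cut. First, for some absolute $\varepsilon_0>0$, it is NP-hard to estimate the maximum cut of a graph within a factor $1+\varepsilon_0$ [PY91, ALM$^+$98]. Second, for some $\gamma_0>0$, every linear relaxation of Max-Cut on $m$ vertices with integrality gap below $3/2$, and with a feasible set independent of the graph, has at least $2^{m^{\gamma_0}}$ inequalities for large $m$ [KMR17, Corollary 1.3].

**Corollary 2.** *If $|d_n|\le n^{O(1)}$ and $(d_n)$ has a non-additive limit, then it is intractable.*

*Proof.* Consider a graph on $[m]$ with edge set $E$, and take $n=m^D$. By Proposition 3, $\max_\sigma\sum_{uv\in E}g_{uv}(\sigma)$ is within $\eta|E|$ of the maximum cut, which is at least $|E|/2$. Apply Lemma 2 to $-\sum_{uv\in E}g_{uv}$. One median computation then estimates the maximum cut within a factor $1+O(\eta)$, which is NP-hard for small $\eta$.

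Next take $\eta=1/10$. Since $g_{uv}\in V$, the polytope $Q=\operatorname{conv}\{g(\sigma)\}$ is an affine image of $P_d$. Hence
$$R=\{\chi\in[0,1]^{\binom m2}:\ \chi\le z+\eta\text{ for some }z\in Q\}$$
has an extended formulation with at most $\operatorname{xc}(d)+2m^2$ inequalities. By (i), $R$ contains all cut vectors. By (ii), its integrality gap is at most $1+4\eta<3/2$ for any nonnegative edge weights. Thus $\operatorname{xc}(d_n)\ge2^{m^{\gamma_0}}-2m^2$ for all large $n$, where $m=\lfloor n^{1/D}\rfloor$. ∎

Theorems 1 and 2 are proved by constructing a non-additive limit whenever their first alternative fails.

### 5.2 Kernels without regularity

An arbitrary kernel may be nonlinear on only a few ranks, so intermediate complexities can occur. Let $\kappa(d)$ be the least size of a set $J$ such that $d(\cdot,\iota)$ is affine in $M^\sigma$ on each $J$-fibre. By neutrality, every function in $V$ is then affine on these fibres. Call $d$ *nondegenerate* if the matrix $(\bar d(a,b))_{a,b\in[n]}$ is invertible.

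**Theorem 3.** (Arbitrary kernels) *Let $d$ have order $k$, and put $\kappa=\kappa(d)$.*

1. *We have $\operatorname{xc}(d)\le n^{\kappa+2}$. A median can be computed in time $n^{4\kappa}$ times a polynomial in the input length.*
2. *If $d$ is nondegenerate, then $\operatorname{xc}(d)\ge2^{\Omega(\kappa/\log\kappa)}$ as $\kappa\to\infty$, with a constant depending only on $k$.*
3. *If, for some $\varepsilon>0$ and all large $n$, $d_n$ is nondegenerate and $\kappa(d_n)\ge n^\varepsilon$, then the median problem for weighted profiles is NP-hard.*

*Remark 3.* (On nondegeneracy) The Hamming distance $d_H$ is nondegenerate, since its matrix has eigenvalues $n(n-1)$ and $-n/(n-1)$. So for any $d$, the dissimilarity $d+\lambda d_H$ is nondegenerate for all but at most $n$ values of $\lambda$. It has the same $\kappa$ as $d$.

## 6 Conclusion

Among piecewise polynomial metrics of fixed order, a small exact linear program exists only when the doubly stochastic matrices already provide one, that is, for itemwise Kantorovich distances. Every other metric in the class has NP-hard medians. Two questions remain open. One is to classify degenerate kernels without regularity, where Remark 1 shows that general matching must appear as a further tractable case. The other is to treat distances of unbounded order, including those that transport mass between items.

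## Appendix - Technical Proofs

### Proof of Proposition 1

For an assignment cost, $P_d$ is a linear image of $\mathcal K_n$, so $\operatorname{xc}(d)\le n^2$. The cost of a profile has the form $g(\sigma)=\sum_iC_{i,\sigma(i)}$. Centring the rows and columns of $C$ changes $g$ by a constant, and shows that, for uniform $\pi$,
$$\sum_i\mathbb E[g(\pi)\mid\pi(i)=\sigma(i)]=\tfrac n{n-1}\,g(\sigma)+\text{const}.$$
These conditional means are computable from (1). A median is therefore found by solving one assignment problem.

Suppose that (2) is a metric. Then $\sum_ac(a,a)=0$, so replacing $c(a,b)$ by $c(a,b)-c(a,a)$ does not change $d$. Since $d$ is symmetric, we may also replace $c$ by its symmetrization. For $a\ne b$, we now have $c(a,b)=d((a\,b),\iota)/2>0$. For distinct $a,b,b'$, the inequality $d((a\,b),(b\,b'))\le d((a\,b),\iota)+d(\iota,(b\,b'))$ reads
$$c(a,b)+c(b,b')+c(a,b')\le2c(a,b)+2c(b,b').$$
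Hence $c$ is a metric. The converse is immediate. ∎

### Proof of Lemma 1

Suppose that an interacting set $\{a,b,a',b'\}$ avoids $J$, with witnesses $y,z$. Choose $\sigma,e$ with $\sigma(e)=(a,b,z)$, and let $\alpha=(a\,a')$ and $\beta=(b\,b')$. The rankings $\sigma,\alpha\sigma,\beta\sigma,\alpha\beta\sigma$ lie in one $J$-fibre. The function (4) violates the four-term identity on them, so it is not affine on that fibre.

For the converse, we first show that the constants and the functions $\bar d(\sigma(e),y)$, with $e,y\in[n]_k$, span $V$. Let $E_e$ be conditional expectation given $\sigma(e)$. It is an orthogonal projection, and it sends $d(\cdot,\tau)$ to the function $\bar d(\sigma(e),\tau(e))$, which lies in $V$. So $T=\sum_eE_e$ maps $V$ into itself. The kernel of $T$ is the orthogonal complement of the sum of the ranges of the $E_e$, and this sum contains $V$ by (1). Hence $TV=V$, which proves the claim.

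Next, let $F$ be a function on the $j$-tuples of distinct elements of a set $R$, with $|R|\ge j+2$. Suppose that its mixed differences in any two arguments vanish. We claim that $F$ is a sum of functions of one argument.

Recall that any two tuples of distinct elements are connected by changes of one entry at a time, provided that one spare element is available. The increment of $F$ when its $i$-th argument changes from $a$ to $a'$ is unaffected by changing one other argument within $R\setminus\{a,a'\}$. It is therefore a function $D_i(a,a')$ alone. Choosing the other arguments outside $\{a,a',a''\}$ gives $D_i(a,a')+D_i(a',a'')=D_i(a,a'')$. Thus $D_i(a,a')=F_i(a')-F_i(a)$ for some $F_i$. The function $F(x)-\sum_iF_i(x_i)$ is invariant under single changes, so it is constant.

On a $J$-fibre, $\bar d(\sigma(e),y)$ depends on at most $k$ distinct ranks in $R=[n]\setminus J$. Its mixed differences vanish, because $R$ contains no interacting set and $\bar d$ is invariant under simultaneous permutations of the entries of $x$ and $y$. It is therefore affine in $M^\sigma$, and so is every function in $V$.

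For $J=\emptyset$, this gives $d(\sigma,\iota)=\sum_ic(\sigma(i),i)$ for some $c$. Then $d(\sigma,\tau)=d(\sigma\tau^{-1},\iota)$ equals (2). ∎

### Proof of Lemma 2

Let $q$ bound the lengths $|e|$ of the tuples in (5). Put $\varepsilon=1/(2n^q(1+\sum_{e,y}|\omega(e,y)|))$ and
$$p(\tau)=1+\varepsilon\sum_{e,y}\omega(e,y)\,(n)_{|e|}\,\mathbb I\{\tau(e)=y\}\ \in\ [1/2,3/2].$$
By (4), $\mathbb E[p(\tau)d(\sigma,\tau)]=\varepsilon g(\sigma)+\text{const}$ for uniform $\tau$. By (1), any weighted profile that gives weight $\mathbb E[p(\tau)\mathbb I\{\tau(e)=y\}]$ to each event $\{\tau(e)=y\}$, for $e,y\in[n]_k$, has this same cost.

Let $\mathbb P$ be the law proportional to $p$. For $t=0,\dots,n$, we construct weights $\lambda_\pi\ge0$ on the assignments $\pi$ of distinct ranks to the first $t$ items, such that
$$\sum_\pi\lambda_\pi\,\mathbb P\{\tau(e)=y\mid\tau\text{ extends }\pi\}=\mathbb E[p(\tau)\mathbb I\{\tau(e)=y\}]\qquad(e,y\in[n]_k).$$
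For $t=0$, use the single weight $\mathbb Ep$. Given a solution for $t$, the system for $t+1$ has a solution supported on the one-step extensions of the current support. Choose a basic feasible solution on these extensions. It has at most $n^{2k}$ nonzero weights.

The coefficients of each system are computable in polynomial time, since $p$ is a sum of polynomially many terms that each involve boundedly many items. Their bit lengths, and hence those of the basic solutions, have a polynomial bound independent of earlier steps. At $t=n$ we obtain the required weighted profile. Its total weight is at most $3/2$.

For the second claim, take $\lfloor N\lambda_\tau\rfloor$ copies of each $\tau$. The new cost, divided by $N\varepsilon$, differs from $g+\text{const}$ by at most $n^{2k}\max|d|/(N\varepsilon)$. A polynomially large $N$ makes this at most $\eta/2$. ∎

### Proof of Lemma 3

For a vector $v$ in the span, define
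$$\nu_v(p)=\lim_{t\to\infty}\Big(\tfrac12\nu(p+tv)+\tfrac12\nu(p-tv)-t\nu(v)\Big).$$
The limit exists because $\nu(p\pm tv)-t\nu(v)$ is nonincreasing in $t\ge0$ and bounded below by $-\nu(p)$. The function $\nu_v$ is convex, even and positively homogeneous, so it is a seminorm. It vanishes at $v$, and $\nu_{2v}=\nu_v$. It also satisfies (6), being a limit of averages of translates of $\nu$ minus constants.

By homogeneity, (6) also holds with $tw_u$ in place of $w_u$. Taking $p=0$ shows that all $\nu(w_u)$ are equal. Taking $p=w_j$ then gives $\nu_{w_u}(w_j)=\nu_{w_j}(w_j)=0$ for all $j$. Hence
$$\nu_{w_u}\equiv0\quad\text{for every }u.\tag{7}$$

Fix $u$, and let $a=w_1+w_u$ and $b=w_1-w_u$. Condition (6) for $tw_1$ and $tw_u$, at the point $p+tw_1$, reads
$$\nu(p+ta+tb)+\nu(p)=\nu(p+ta)+\nu(p+tb).$$
Translating $p$ shows that this identity also holds when $a$ or $b$ changes sign. Average it over the four choices of signs, subtract its value at $p=0$, and let $t\to\infty$. This gives
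$$\tfrac12\nu_{a+b}+\tfrac12\nu_{a-b}+\nu=\nu_a+\nu_b.$$
Since $a+b=2w_1$ and $a-b=2w_u$, (7) yields $\nu=\nu_a+\nu_b$.

Thus any seminorm satisfying (6) is a sum of two seminorms satisfying (6), one vanishing at $w_u+w_1$ and the other at $w_u-w_1$. Both vanish wherever the original does. Applying this for $u=2,\dots,m$ in turn gives
$$\nu=\sum_\epsilon\nu^\epsilon,\qquad\nu^\epsilon(w_u-\epsilon_uw_1)=0\ \text{ for all }u,$$
where $\epsilon$ ranges over the vectors in $\{\pm1\}^m$ with $\epsilon_1=1$. Therefore
$$\nu(w_u-w_v)=\sum_\epsilon2\nu^\epsilon(w_1)\,\mathbb I\{\epsilon_u\ne\epsilon_v\}.$$
The weights are nonnegative and sum to $2\nu(w_1)=1$. ∎

### Proof of Proposition 2

We may use real coefficients and integrable functions $\theta$. Indeed, $B$ is bounded, so approximating the coefficients by rationals and each $\theta$ in $L^1$ by a rational polynomial changes a formula by a uniformly small amount. In particular we may rescale $B$. Below, $\varepsilon>0$ is taken small in terms of $\eta$ and $B$.

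The restrictions of $B$ to $\{x<y\}$ and $\{x>y\}$ extend continuously to the closed triangles. There are two cases.

**Case 1: the two extensions agree on the diagonal.** Then $B$ extends continuously to the square. On $C[0,1]$ modulo constants, use the norm $\nu(f)=\max f-\min f$. For $X=(x_1,x_2)$, put
$$w(X)=B(x_1,\cdot)-B(x_2,\cdot).$$
The set $W=w([0,1]^2)$ is compact and symmetric. It is not $\{0\}$, because $\Delta B\not\equiv0$. Rescale $B$ so that $\max_W\nu=1/2$.

Enumerate the functions $\int\theta(u)B(u,\cdot)\,du$, for rational polynomials $\theta$, as $p_0=0,p_1,p_2,\dots$. Their closure contains the span of $W$, as one sees by approximating point masses. Set
$$\psi_j(w)=\nu(p_j+w)+\nu(p_j-w).$$
Let $S_{-1}=W$, and let $S_j$ be the set of maximizers of $\psi_j$ on $S_{j-1}$. The set $S=\bigcap_jS_j$ is nonempty and compact, and $\nu=1/2$ on it. Every $\psi_j$ is constant on $S$. By density, any finite family in $S$ satisfies (6).

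Let $w^*(X)$ be a point of $S$ nearest to $w(X)$, and put $\rho(X,X')=\nu(w^*(X)-w^*(X'))$. Lemma 3 gives (a).

Let $O$ be the open $\varepsilon$-neighbourhood of $S$. We claim that some finite positive combination $\Psi$ of the $\psi_j$ has all its maximizers on $W$ inside $O$. By compactness, $S_j\subset O$ for some $j$, so the maximizers of $\psi_j$ on $S_{j-1}$ lie in $O$. Now suppose that the maximizers of a combination $\Psi'$ on $S_i$ lie in $O$. For $t>0$, a maximizer of $\psi_i+t\Psi'$ on $S_{i-1}$ has $\Psi'\ge\max_{S_i}\Psi'$. As $t\to0$, every limit point of such maximizers therefore lies in $S_i$ and maximizes $\Psi'$ there. So for small $t$, all these maximizers lie in $O$. Descending induction on $i$ proves the claim.

Choose $\Lambda>0$ such that $\Lambda(\max_W\Psi-\Psi)\ge1$ on the compact set $W\setminus O$, and put
$$G(X,X')=\nu(w(X)-w(X'))+\Lambda\Big(\Psi(w(X))+\Psi(w(X'))-2\max_W\Psi\Big).$$
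If $w(X)$ and $w(X')$ both lie in $O$, then $G\le\rho+2\varepsilon$. Otherwise $G\le0$, since the first term is at most $1$.

Every norm in $G$ has a positive coefficient. Replace each occurrence of $\nu(f)$ by $f(y)-f(y')$, with two new variables $y,y'$. This gives a continuous $B$-formula $\Gamma(X,X',Z)$ with $\max_Z\Gamma=G$, and (b) follows.

For (c), let $w(X^0)$ maximize $\Psi$, and let $X^1$ be $X^0$ with its entries exchanged. Then $w(X^1)=-w(X^0)$ also maximizes $\Psi$, which is even. Hence $G(X^i,X^j)\ge|i-j|-2\varepsilon$. Take $Z^{ij}$ to be a maximizing value of $Z$, and use continuity.

**Case 2: $B$ jumps across the diagonal.** By continuity, it does so at some $(t_0,t_0)$ with $0<t_0<1$. Rescale $B$ so that $R(x,y)=B(x,y)-\mathbb I\{x<y\}$ has no jump there. On a sufficiently short interval $I$ around $t_0$,
$$|R(t,z)-R(t',z)|\le\varepsilon,\qquad|R(z,t)-R(z,t')|\le\varepsilon\tag{8}$$
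for all $t,t'\in I$ and $z\in[0,1]\setminus\{t,t'\}$. If $z$ lies on the same side of $t$ and $t'$, this is uniform continuity. Otherwise $z\in I$, and it follows from the absence of a jump at $(t_0,t_0)$.

Choose disjoint intervals $I_1<J_1<I_0<J_0$ inside $I$. Let $\theta$ be the sum, over $j=0,1$, of the uniform density on the left third of $J_j$ minus the uniform density on its right third. Put $b(y)=\int\theta(u)\mathbb I\{u<y\}\,du$. This function takes values in $[0,1]$, equals $1$ on the middle thirds, and vanishes outside $J_0\cup J_1$. By (8), it is within $2\varepsilon$ of $\int\theta(u)B(u,y)\,du$. Exchanging the roles of the variables gives a function $a(x)$ with the same properties for $I_0,I_1$.

With $\Lambda=4\sup|B|$, there is thus a $B$-formula $\Gamma$ within $8\Lambda\varepsilon$ of
$$\Delta B(x,y,x',y')-\Lambda\big(4-a(x)-a(x')-b(y)-b(y')\big).\tag{9}$$
Here $x,x'$ are the first coordinates of $X,X'$, and $Z=(y,y')$.

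If $x$ or $x'$ lies outside $I_0\cup I_1$, or $y$ or $y'$ lies outside $J_0\cup J_1$, then (9) is at most $0$. On $I_i\times J_j$ we have $\mathbb I\{x<y\}=1-j+ij$. So for $x\in I_i$, $x'\in I_{i'}$, $y\in J_j$ and $y'\in J_{j'}$, the first term of (9) is within $2\varepsilon$ of $(i-i')(j-j')$, by (8).

Hence (a) and (b) hold with $\rho=|\mathbb I\{x\in I_1\}-\mathbb I\{x'\in I_1\}|$. For (c), take the midpoints of the intervals, with $j=i$ and $j'=i'$. ∎

### Proof of Proposition 3

It suffices to obtain (i) and (ii) with $3\eta$ in place of $\eta$.

**Reduction to two variables.** For some $a,b,a',b'$, the bounded function $z\mapsto\Delta h(a,b,a',b',z)$ is nonzero on a set of positive measure. It is therefore not orthogonal to every monomial. So for some monomial $\theta_0$, the function
$$B(x,y)=\int_{[0,1]^{q-2}}\theta_0(z)h(x,y,z)\,dz$$
has $\Delta B\not\equiv0$. For $q=2$, take $B=h$. The function $B$ is regular, since a small order-preserving move of $(x,y)$ changes the cell of $(x,y,z)$ only for a set of $z$ of small measure.

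Take $\Gamma,\rho,s$ from Proposition 2. Below, constants $C$ and terms $o(1)$ may depend on these fixed objects, but are uniform in rankings and ranks.

**A discrete formula.** For a ranking $\sigma$ and distinct ranks $a,b$, put
$$B_\sigma(a,b)=n^{2-q}\sum_{z:\,(a,b,z)\in[n]_q}\theta_0(\sigma^{-1}(z)/n)\,h_n(a,b,z).$$
For $r\in[n]_s$, define $\Gamma_\sigma(r)$ from $\Gamma$ as follows. Replace $B(t_i,t_j)$ by $B_\sigma(r_i,r_j)$. Replace $\int\theta(u)B(u,t_i)\,du$ by $n^{-1}\sum_{a\ne r_i}\theta(\sigma^{-1}(a)/n)B_\sigma(a,r_i)$, and treat the other integral in the same way.

Fix a tuple of items $f\in[n]_s$, and index these sums by items instead of ranks. Then $\Gamma_\sigma(\sigma(f))$ is a constant plus a combination of values $h_n(\sigma(e))$, with coefficients independent of $\sigma$. Each function $\sigma\mapsto h_n(\sigma(e))$ is explicit, by relabelling the items. Hence $\sigma\mapsto\Gamma_\sigma(\sigma(f))$ is explicit. So is
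$$\Phi(\sigma)=n^{-q}\sum_{e\in[n]_q}\big(h_n(\sigma(e))-h_n(e)\big)^2,$$
because $\sum_eh_n(\sigma(e))^2$ does not depend on $\sigma$.

We use four estimates.

- **(E1)** $\Gamma_\iota(r)=\Gamma(r/n)+o(1)$. This is uniform convergence of Riemann sums of a regular function.

- **(E2)** If $r,r'$ have the same relative order and $\max_i|r_i-r'_i|=o(n)$, then $\Gamma_\sigma(r)=\Gamma_\sigma(r')+o(1)$. Indeed, all summands are bounded. In all but a fraction $o(1)$ of them, no summation index lies between $r_i$ and $r'_i$ for any $i$. The two arguments of $h$ are then close and lie in the same cell.

- **(E3)** $n^{-s}\sum_{f\in[n]_s}|\Gamma_\sigma(\sigma(f))-\Gamma_\iota(f)|\le C\sqrt{\Phi(\sigma)}$. Indeed, the left side is at most $Cn^{-q}\sum_e|h_n(\sigma(e))-h_n(e)|$, and the Cauchy–Schwarz inequality applies.

- **(E4)** If $\sigma$ moves at most $t$ items, then $\Phi(\sigma)\le Ct/n$ and $|\Gamma_\sigma(r)-\Gamma_\iota(r)|\le Ct/n$. Only a fraction $O(t/n)$ of the summands is affected.

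**The functions $g_{uv}$.** Take $D=8s+7$. Reserve two items for each $u\in[m]$, and $s-4$ items for each pair $u<v$. The number $\ell$ of reserved items tends to infinity, and $\ell\le sm^2$. Hence $\ell^{4s+3}\le n$ for large $n$. Let $f_{uv}$ list the items reserved for $u$, for $v$ and for the pair $uv$, in this order. Define
$$g_{uv}(\sigma)=\Gamma_\sigma(\sigma(f_{uv}))-\ell^{4s+1}\Phi(\sigma).$$

**Proof of (i).** Let $\xi\in\{0,1\}^m$ define the cut. Give the items of $u$ the target positions $nX^{\xi_u}$, and the items of the pair $uv$ the target positions $nZ^{\xi_u\xi_v}$. The reserved items can be placed at distinct ranks within $\ell$ of their targets, by a ranking $\sigma$ that moves at most $2\ell$ items. By (E4), the penalty is at most $2C\ell^{4s+2}/n=o(1)$. By (E4), (E1) and property (c),
$$g_{uv}(\sigma)\ge|\xi_u-\xi_v|-\eta-o(1).$$

**Proof of (ii).** Fix any $\sigma$, and let $r_1<\dots<r_\ell$ be the ranks of the reserved items. Put $L=\lfloor n/\ell^2\rfloor$ and
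$$R_j=\lfloor(1-\ell L/n)\,r_j\rfloor+(j-1)L+\{1,\dots,L\}.$$
These are disjoint intervals of $[n]$, in increasing order. Every element of $R_j$ is within $\ell L=o(n)$ of $r_j$.

Replace each $r_j$ by an independent uniform element of $R_j$. This turns $\sigma(f_{uv})$ into a random tuple $\tilde r_{uv}$. Put $\tilde f_{uv}=\sigma^{-1}(\tilde r_{uv})$. By (E2),
$$\Gamma_\sigma(\sigma(f_{uv}))=\Gamma_\sigma(\sigma(\tilde f_{uv}))+o(1).$$
The tuple $\tilde f_{uv}$ is uniform on $L^s$ elements of $[n]_s$. So by (E3) and the inequality $A\sqrt\Phi\le\eta+A^2\Phi/(4\eta)$,
$$\mathbb E\,\big|\Gamma_\sigma(\sigma(\tilde f_{uv}))-\Gamma_\iota(\tilde f_{uv})\big|\le C(2\ell^2)^s\sqrt{\Phi(\sigma)}\le\eta+\ell^{4s+1}\Phi(\sigma)$$
for large $n$.

The first four coordinates of $\tilde f_{uv}/n$ have the form $(X_u,X_v)$, where the random point $X_u$ is the same for all pairs containing $u$. By (E1) and property (b), $\Gamma_\iota(\tilde f_{uv})\le\rho(X_u,X_v)+\eta+o(1)$. Combining these bounds gives
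$$g_{uv}(\sigma)\le\mathbb E\rho(X_u,X_v)+2\eta+o(1).$$
By property (a) and convexity, $(\mathbb E\rho(X_u,X_v))_{u<v}\in\mathrm{CUT}_m$. ∎

### Proof of Theorem 1

The alternatives exclude each other by Proposition 1. Suppose that $d_{n_0}$ is not an assignment cost for some $n_0\ge2k$. Since $|d_n|\le n^{O(1)}$, it suffices by Corollary 2 to construct a non-additive limit.

Piecewise polynomials are closed under sums, products and identification of variables. They are also closed under summing one variable over $[n]$. To see this, fix the weak ordering of the other variables, with distinct values $v_1<\dots<v_j$, and put $v_0=0$ and $v_{j+1}=n+1$. The summed variable either equals one of $v_1,\dots,v_j$ or runs through a gap $v_i<t<v_{i+1}$. The sum of a polynomial over such a gap is a polynomial in its endpoints, and the formula remains valid when the gap is empty.

It follows that $(n-k)_k\,\bar d(x,y)$ is piecewise polynomial for $x,y\in[n]_k$ and $n\ge2k$. Indeed, insert (1) into (4), and group the tuples of (1) by their coincidences with each other and with the $k$ conditioned items. A group with $j$ new items contributes $1/(n-k)_j$ times a sum of values of $\varphi_n$. This sum runs over the ranks $x',y'\in[n]_j$ of the new items, which must avoid $x$ and $y$ respectively. The indicator of these restrictions is piecewise polynomial, and $(n-k)_k/(n-k)_j$ is a polynomial.

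Since $n_0\ge k+2$, Lemma 1 shows that $\Delta\bar d_y\not\equiv0$ at $n=n_0$ for some $y$. Monomials span all functions on a finite set. So there is a monomial $\vartheta(y)$ such that
$$H_n(t)=(n-k)_k\sum_{y\in[n]_k}\vartheta(y)\,\Delta\bar d_y(t),\qquad t\in[n]_{k+2},$$
is not identically zero at $n=n_0$.

On each strict ordering of $t$, $H_n(t)$ is a polynomial in $(t,n)$, and these polynomials are not all zero. Let $j$ be their largest total degree, and put $h_n=H_n/n^j$. Then $\sigma\mapsto h_n(\sigma(1),\dots,\sigma(k+2))$ is explicit. Moreover $h_n(t)=h(t/n)+O(1/n)$, where $h$ is given on each cell by the homogeneous part of degree $j$, evaluated at $n=1$. Thus $h$ is regular and nonzero.

Finally, any function of the form $H=\Delta F$ satisfies
$$\Delta H\big(a,b,a',b',(u,v,z)\big)=H(a,b,a',b',z).\tag{10}$$
This is because only one of the four terms of $H(a,b,u,v,z)$ depends on both $a$ and $b$. Each $h_n$ has this form, so (10) passes to the limit $h$. Hence $\Delta h\not\equiv0$. ∎

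### Proof of Theorem 2

Symmetrize $\varphi_n$ and $\varphi$ under permutations of the $k$ pairs $(x_i,y_i)$. This does not change $d_n$. Let $\varphi^{(r)}$ be the integral of $\varphi$ over its last $k-r$ pairs. Like $B$ in the proof of Proposition 3, it inherits uniform continuity on products of cells.

Let $\square\varphi^{(r)}(x,x',y,y')$ be the alternating sum of the $4^r$ values of $\varphi^{(r)}$ obtained by choosing $x_i$ or $x'_i$, and $y_i$ or $y'_i$, for each $i\le r$. Here $(x,x')$ has distinct entries, and so does $(y,y')$.

**Suppose that $\square\varphi^{(r)}\equiv0$ for all $2\le r\le k$.** Given $\sigma,\tau$, let $\mu$ be the uniform probability measure on the $n$ squares of side $1/n$ with upper right corners $(\sigma(i)/n,\tau(i)/n)$. Let $\bar\mu$ be $\mu$ minus Lebesgue measure on the unit square. Both marginals of $\bar\mu$ vanish. Uniformly in $\sigma,\tau$,
$$\frac{d_n(\sigma,\tau)}{n^k}=\int\varphi\,d\mu^{\otimes k}+o(1)=\sum_{r=0}^k\binom kr\int\varphi^{(r)}\,d\bar\mu^{\otimes r}+o(1).$$
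For $r\ge2$, fix $x',y'$. The identity $\square\varphi^{(r)}=0$ writes $\varphi^{(r)}(x,y)$, almost everywhere, as a sum of functions that each omit some $x_i$ or $y_i$. All of these integrate to zero against $\bar\mu^{\otimes r}$. The terms $r=0,1$ form an assignment cost, so the first alternative holds.

**Suppose that $\square\varphi^{(r)}\not\equiv0$ for some $r\ge2$.** By continuity, there are positive rational $y,y'$ for which $h(x,x')=\square\varphi^{(r)}(x,x',y,y')$ is a nonzero regular function.

Take $r$ disjoint pairs of items, and let $x_i,x'_i$ now denote the ranks of the $i$-th pair under $\sigma$. Condition $\tau$ to give this pair the ranks $\lceil ny_i\rceil,\lceil ny'_i\rceil$, in one order or the other. Let $G_n(x,x')$ be the sum of the $2^r$ resulting conditional means (4), with a factor $-1$ for each reversed pair. The tuples of (1) contribute to $G_n$ as follows.

- A tuple that misses one of the pairs contributes exactly zero.
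- The tuples that meet every pair, and either repeat an item or contain both items of some pair, contribute $O(n^{k-r-1})$ in total.
- Each remaining tuple contains one item of every pair, in one of $(k)_r$ arrangements. Summing over its other items gives Riemann sums for $\varphi^{(r)}$.

Consequently, uniformly,
$$h_n(x,x'):=\frac{G_n(x,x')}{(k)_r\,n^{k-r}}=h(x/n,x'/n)+o(1),$$
and $h_n$ defines an explicit function of $\sigma$. When $x_1,x_2,x'_1,x'_2$ are listed first, $h$ has the form $\Delta F$. By (10), $\Delta h\not\equiv0$, and Corollary 2 applies. ∎

### Proof of Theorem 3

Compute a maximal family of disjoint interacting sets, which takes polynomial time. Let $t$ be its size and $J$ its union. Then $J$ meets every interacting set. Lemma 1 gives $t\le\kappa$, and also $\kappa\le4t$ unless $n\le4t+k+1$. In all cases,
$$(\kappa-k-1)/4\le t\le\kappa.$$

**Upper bounds.** If $n\ge4t+k+2$, the cost is affine on each of at most $n^{4t}$ $J$-fibres. We minimize it on each fibre as in Proposition 1. Otherwise we enumerate all $n!\le n^{4t+k+1}$ rankings.

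By definition of $\kappa$, the polytope $P_d$ is the convex hull of at most $n^\kappa$ affine images of $\mathcal K_{n-\kappa}$. Use one nonnegative matrix for each image, with all its row and column sums equal to a weight, and require the weights to sum to $1$ [Bal98]. This takes at most $n^{\kappa+2}$ inequalities.

**Lower bounds.** Fix witnesses $(a,b,a',b',z,y)$ for each of the $t$ sets. Draw an arc from one set to another if the second contains an entry of the tuple $z$ of the first. Outdegrees are at most $k-2$. Greedy selection therefore gives at least $t/(2k)$ sets with no arcs between them.

Let $G$ be any graph with at most $t/(2k)$ edges and no isolated vertex. Assign a different selected set to each edge $uv$. Give its pair $(a,a')$ to $u$ and its pair $(b,b')$ to $v$. If $u$ receives the pairs $(a_1,a'_1),\dots,(a_j,a'_j)$, let $\pi_u$ be the cycle $(a_1\ a'_1\ a_2\ a'_2\cdots a_j\ a'_j)$. These cycles are disjoint. Let $\pi$ be their product.

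By nondegeneracy, every indicator $\mathbb I\{\sigma(i)=a\}$ is a linear combination of the functions $\bar d(\sigma(i),b)$, and so lies in $V$. Hence $V$ contains the nonnegative function
$$F(\sigma)=\#\{i:\ \sigma(i)\notin\{i,\pi(i)\}\}.$$
Its zeros define a face of $P_d$. They are exactly the rankings $\sigma_\xi=\prod_u\pi_u^{\xi_u}$ with $\xi_u\in\{0,1\}$.

On these rankings, each $\xi_u$ is one of the indicators above. Consider an edge $uv$ with its witnesses. The entries of $z$ are fixed by every $\sigma_\xi$. So $\bar d(\sigma_\xi(a,b,z),y)$ is an affine function of $\xi_u,\xi_v$ plus a nonzero multiple of $\xi_u\xi_v$. It follows that
$$\operatorname{conv}\big\{\big((\xi_u)_u,(\xi_u\xi_v)_{uv\in E(G)}\big)\big\}$$
is an affine image of a face of $P_d$.

Setting all the products to zero gives a further face, which is the independent set polytope of $G$. Göös, Jain and Watson [GJW18] construct bounded-degree graphs with $O(m)$ vertices whose independent set polytopes have extension complexity $2^{\Omega(m/\log m)}$. Extension complexity does not increase under taking faces or affine images. This proves part 2.

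For part 3, the construction gives a function $g$ of the form (5) that equals the cut size $\sum_{uv\in E(G)}(\xi_u+\xi_v-2\xi_u\xi_v)$ at each $\sigma_\xi$. Its coefficients are computable in polynomial time, and so is a number $\Lambda>2\max|g|$. The minimizers of $\Lambda F-g$ are the $\sigma_\xi$ for which $\xi$ is a maximum cut. Lemma 2 turns this function into a weighted profile. When $\kappa(d_n)\ge n^\varepsilon$, the required $n$ is polynomial in the size of $G$. ∎
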